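# Topology and Geometry of Ridge-Regularized Linear Networks: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear networks are the standard example of a non-convex model with a harmless loss surface. Freeman and Bruna proved that their level sets stay connected under ridge regularization, provided there are two layers and no bottleneck. They also proposed to measure the remaining non-convexity by the length of geodesics inside a level set.

We determine how much is lost when either hypothesis is dropped. For a linear network with $n$ inputs, $n$ outputs and fixed depth $K\ge3$, however wide, the largest possible number of components of a level set is $2^{\Theta(n^2)}$. The largest possible ratio of geodesic diameter to radius is also $2^{\Theta(n^2)}$. This order is attained by a connected level set whose only critical points are global minima. With square weight matrices, the loss is thus as complicated in both respects as any polynomial with the same degree and number of variables, up to the constant in the exponent. The lower bounds hold on open sets of noiseless, almost white training sets, and have counterparts for two layers with a bottleneck.

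## 1 Introduction

Much of our intuition about neural network optimization comes from linear networks, which have no poor local minima in the absence of regularization [9]. Freeman and Bruna [6] approached this fact through the level sets of the loss. Their Proposition 2.2 shows that these sets remain connected under a ridge penalty when there are two layers and the hidden layer is wider than the input or the output. They conjectured that deeper models need another regularizer. They then introduced the normalized geodesic length of a level set, and the Dynamic String Sampling algorithm to estimate it.

Some loss of connectedness at greater depth is known. Mehta et al. [10] found poor local minima of regularized linear networks numerically, and Ziyin, Li and Meng [15] showed that the origin becomes a local minimum. Bharadwaj and Hoşten [2] gave upper bounds on the number of complex critical points in special cases. Trager, Kohn and Bruna [14] counted the components of the set of factorizations of a given matrix.

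The most complete results concern white inputs. There, Chen, Jiang and Wang [3] classify all critical points, and their Theorem 2.2 leaves at most $n+1$ values of the loss at local minima. Kamber and Parhi [8] study uniqueness of the minimizer in the same model. On the half-rectified side, refinements of [6] such as [1] bound the height of a connecting path, whereas our concern is its length.

In this work we allow general inputs and find the worst-case topology and geometry, up to the constant in the exponent. An arbitrarily small departure from white inputs can raise the number of locally minimal values from $n+1$ to $2^{\Theta(n^2)}$. It can also produce a valley with a single minimum, up to symmetry, and length $2^{\Theta(n^2)}$.

The valley is modeled on Nesterov's Chebyshev–Rosenbrock function, analyzed by Jarre [7], in which each variable is a quadratic function of the previous one. The difficulty is to fit order $n^2$ successive squarings into a loss built from a few products of $n\times n$ matrices. Giving each variable its own coordinates yields only order $n$ of them. We instead square all the entries of a matrix at once, using the quadratic weights with which Strassen [13] degenerated matrix multiplication into independent products. We then encode the resulting equations by subspaces, in the spirit of [12], and realize these subspaces with a training set.

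Section 2 states the topological results and Section 3 the geometric ones. Section 4 describes the construction. Proofs are in the Appendix.

## 2 Topology of Level Sets

Consider a network $\theta=(W_1,\dots,W_K)$ with $n$ inputs, $n$ outputs and hidden widths $m_1,\dots,m_{K-1}$. Write $W=W_K\cdots W_1$ and $\|\theta\|^2=\sum_j\|W_j\|_F^2$. The ridge-regularized risk is
$$F(\theta)=\frac1L\sum_{l=1}^L|Wx_l-y_l|^2+\kappa\|\theta\|^2=\operatorname{tr}(W\Sigma W^T)-2\operatorname{tr}(WC^T)+\kappa\|\theta\|^2+\text{const},$$
where $\kappa>0$, $\Sigma=\frac1L\sum x_lx_l^T$ and $C=\frac1L\sum y_lx_l^T$.

We call $(\Sigma,C)$ the *data* and ignore additive constants in $F$. Every pair with $\Sigma\succ0$ comes from $L=n$ samples with noiseless labels $y_l=C\Sigma^{-1}x_l$. The data are *$\delta$-white* if $\Sigma$ has condition number at most $1+\delta$.

The level sets $\Omega(\lambda)=\{\theta:F(\theta)\le\lambda\}$ are compact and semialgebraic. They are invariant under the group $\prod_jO(m_j)$ of orthogonal changes of basis in the hidden layers. All orbits below are orbits of this group.

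Multiplying $(\Sigma,C,\kappa)$ by a positive number multiplies $F$ by that number, so from now on we take $\kappa=1$. Every result holds for each $\kappa>0$.

### 2.1 Preliminaries

We call $\theta$ *balanced* if $W_{j+1}^TW_{j+1}=W_jW_j^T$ for all $j$. On the matrices that the network can represent, define the *reduced loss*
$$f(W)=\operatorname{tr}(W\Sigma W^T)-2\operatorname{tr}(WC^T)+K\sum_i\sigma_i(W)^{2/K}+\text{const},$$
where $\sigma_i$ are the singular values and the constant is that of $F$. The following facts are standard [3, 5].

**Proposition 2.1.** *We have $F(\theta)\ge f(W)$, with equality exactly when $\theta$ is balanced. Every critical point of $F$ is balanced. If the columns of $U$ are an orthonormal basis of the range of $W$ and $D=(U^TWW^TU)^{1/(2K)}$, the balanced factorizations of $W$ are*
$$W_K=UDO_{K-1}^T,\qquad W_j=O_jDO_{j-1}^T\quad(1<j<K),\qquad W_1=O_1D^{1-K}U^TW,\tag{1}$$
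*where the $O_j$ have orthonormal columns. They form one orbit, which is connected if every $m_j$ exceeds $\operatorname{rank}W$.*

### 2.2 Main result

We call an architecture *admissible* in either of two cases:

- $K\ge3$ and all hidden widths are at least $n$;
- $K=2$ and the hidden width is the integer $r=r(n)<n$ defined in Section 4.3.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. For every $K\ge2$, $n\ge n_0(K)$ and $\delta>0$, there is a nonempty open set of $\delta$-white data for which, in every admissible architecture:*

*(a) some level set has at least $2^{cn^2}$ components, no two of which contain networks computing the same function;*

*(b) $F$ takes at least $2^{cn^2}$ distinct values at local minima.*

In particular, these components are not symmetric copies of one another, and for $K\ge3$ no amount of overparametrization merges them. The order of the exponent is optimal.

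**Proposition 2.3.** *For all data and all widths, each level set has at most $2^{O_K(n^2)}$ components, and $F$ has at most $2^{O_K(n^2)}$ critical values.*

## 3 Geometry of Level Sets

One might hope that a level set with no poor local minima is at least easy to traverse. The next result shows that it can be as long as possible.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $K\ge2$, $n\ge n_0(K)$ and $\delta>0$, there is a nonempty open set of $\delta$-white data, each with a level $\lambda$ such that, in every admissible architecture:*

*(a) the critical points of $F$ in $\Omega(\lambda)$ form a single orbit, consisting of the global minimizers;*

*(b) if $K\ge3$, then $\Omega(\lambda')$ is connected for all $\lambda'\in[\min F,\lambda]$;*

*(c) $\Omega(\lambda)$ lies in the ball $\|\theta\|\le\sqrt{Kn}$;*

*(d) there is $\theta^A\in\Omega(\lambda)$ such that every path in $\Omega(\lambda)$ from $\theta^A$ to a global minimizer has length at least $2^{cn^2}\sqrt{Kn}$.*

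The normalized geodesic length of [6] is the length of a shortest path inside the level set, divided by the distance between its endpoints. Dynamic String Sampling estimates it with a polygonal path whose vertices are called beads. By (c), no two points of $\Omega(\lambda)$ are more than $2\sqrt{Kn}$ apart. Also, bounded gradient trajectories of a polynomial converge to critical points, by Łojasiewicz's theorem. This gives the following consequence.

**Corollary 3.2.** *In Theorem 3.1, let $K\ge3$ and let $\theta^B$ be any global minimizer. The normalized geodesic length between $\theta^A$ and $\theta^B$ is finite and at least $2^{cn^2-1}$. Every string joining them in $\Omega(\lambda)$ has at least $2^{cn^2-1}$ beads, whichever algorithm produces it. Gradient flow converges to a global minimizer from every point of $\Omega(\lambda)$, but its trajectory from $\theta^A$ has length at least $2^{cn^2}$.*

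Again there is a matching upper bound. We record with it the contrasting case of two wide layers.

**Proposition 3.3.** *Let $R=\max\{\|\theta\|:\theta\in\Omega(\lambda)\}$. For all data and all widths, two points in the same component of $\Omega(\lambda)$ are joined inside it by a path of length at most $2^{O_K(n^2)}R$. If $K=2$ and $m_1\ge2n$, length $10R$ suffices.*

## 4 Construction of the Examples

Both theorems come from one long closed curve of global minimizers, tilted in two different directions.

### 4.1 A long curve

Let $k\ge2$ and $N=k^2$. Let $Z_0$ be the set of $(z,v)\in\mathbb R^N\times\mathbb R^2$ satisfying
$$z_j^2=z_{j+1}+2\quad(j<N),\qquad z_N^2=v_1+2,\qquad v_1^2+v_2^2=9.\tag{2}$$
The first $N$ equations give $v_1=\chi(z_1)$, where $\chi$ is the even polynomial with
$$\chi(2\cos\phi)=2\cos(2^N\phi).$$
The critical points of $\chi$ are nondegenerate, lie in $(-2,2)$, and have values $\pm2$. Thus $\{|\chi|\le3\}=[-z_*,z_*]$ for some $z_*>2$.

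It follows that the Jacobian of (2) has full rank on $Z_0$, and that $Z_0$ is a smooth circle. Its two halves $\pm v_2\ge0$ are graphs over $z_1\in[-z_*,z_*]$. We use two linear functions $\psi$ on it.

- **For geometry, $\psi=z_1$.** It has exactly two critical points, both nondegenerate. On the arc $\{-2\le z_1\le0,\ v_2>0\}$, the coordinate $v_1$ passes between $2$ and $-2$ a total of $2^{N-1}$ times.
- **For topology, $\psi=v_1+\omega z_1$ with $\omega>0$ small.** Zero is a regular value, and $\{\psi\le0\}$ consists of $2^N$ disjoint arcs. The minimum on each is $-2+\omega\bar z+O(\omega^2)$, where $\bar z$ is the corresponding solution of $\chi(\bar z)=-2$. Hence the $2^{N-1}$ arcs with $v_2>0$ have distinct minima.

### 4.2 Entrywise squares from matrix products

The main step expresses a small perturbation of (2) by a *bounded* number of equations between $k\times k$ matrices. For $X=(X_1,\dots,X_p)$, let $\Xi$ denote the $(p+1)k\times k$ matrix obtained by stacking $I,X_1,\dots,X_p$.

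**Proposition 4.1.** *There are absolute constants $p,q$ such that the following holds for all $k\ge2$ and either choice of $\psi$. There is a circle $Z$, as $C^2$-close to $Z_0$ as desired and with $|v|^2=9$ on it, and there are matrices $Q_1,\dots,Q_q$, such that the solution set $\mathcal Z$ of*
$$\Xi^TQ_i\,\Xi=0,\qquad i=1,\dots,q,\tag{3}$$
*is the image of $Z$ under a smooth embedding with*
$$X_1=(v_1e_1+v_2e_2)e_1^T,\qquad X_2=\psi\,e_2e_2^T.$$
*At every solution, the kernel of the Jacobian of (3) is the tangent line to $\mathcal Z$.*

### 4.3 From equations to training sets

Equations (3) say that a subspace is orthogonal to itself for several bilinear forms. Such conditions can be imposed through the eigenspaces of a non-symmetric matrix $M$. Let $\mathcal P(M)$ be the set of orthogonal projectors whose range has an orthonormal basis of eigenvectors of $M$, including the zero projector.

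**Proposition 4.2.** *Let $M\in\mathbb R^{n\times n}$ be diagonalizable with positive eigenvalues. There are data $(\Sigma_0,C_0)$ and a matrix $B\succ0$ such that the reduced loss $f_0$ of an admissible architecture, with a suitable additive constant, has the following properties.*

*(a) It is nonnegative. Its zeros are the matrices $PB$ with $P\in\mathcal P(M)$, subject to $\operatorname{rank}P=r$ when $K=2$. Each nonzero singular value of such a matrix equals $\nu^{-K/(2K-2)}$ for an eigenvalue $\nu$ of $M$.*

*(b) Suppose $W$ has rank $r$, left singular vectors $u_1,\dots,u_r$, and nonzero singular values in a fixed compact subset of $(0,\infty)$. Put $e=\sqrt{f_0(W)}$. Then each $u_i$ is within $O(e)$ of an eigenspace of $M$, and $W=\sum_iu_iu_i^TB+O(e)$.*

*(c) As $M\to I$, we have $B\to I$, and $\Sigma_0$ tends to a positive multiple of $I$.*

Now set
$$k=\Big\lfloor\frac n{(2q+1)(p+1)}\Big\rfloor,\qquad r=(p+2q)k<n,$$
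so that $N=k^2=\Omega(n^2)$. Let $\mathcal M_r$ be the manifold of $n\times n$ matrices of rank $r$. The reduced loss is smooth on $\mathcal M_r$, because the nonzero eigenvalues of $WW^T$ stay locally away from zero. Combining the two propositions places the curve in $\mathcal M_r$.

**Proposition 4.3.** *Fix $\psi$ and $\delta>0$. There are $\delta$-white data with reduced loss $f_0\ge0$, an embedding of $Z_0$ onto a circle $\mathcal N\subset\mathcal M_r$, and a function $h(W)=\|W\|_F^2+\text{affine}(W)$, such that:*

*(a) $f_0$ vanishes on $\mathcal N$, all singular values on $\mathcal N$ are at most $1$, and $h>1/2$ at every other zero of $f_0$;*

*(b) $\operatorname{dist}(W,\mathcal N)^2=O(f_0(W))$ for $W\in\mathcal M_r$ near $\mathcal N$;*

*(c) for some $h_0,\beta\in(0,1/4]$, the function $(h-h_0)/\beta$ on $\mathcal N\cong Z_0$ is as $C^2$-close to $\psi$ as desired;*

*(d) one entry $\ell(W)$ of $W$ is, on $\mathcal N\cong Z_0$, as close to $\rho_0v_1$ as desired, where $\rho_0>0$ is an absolute constant.*

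Adding $\varepsilon h$ to the loss is a small change of the data. For small $\varepsilon$, the low level sets then follow the sublevel sets of $\psi$ on the curve.

## 5 Discussion

Ridge-regularized linear networks fall into two very different regimes. With two wide layers, level sets are connected and have short geodesics. With a third layer or a bottleneck, the number of components and the length of geodesics can both be exponential in $n^2$. Theorem 3.1 also shows that connectedness of all level sets up to a given energy yields essentially no control on their geometry.

These are worst-case statements. The levels involved are close to the minimum, the constant $c$ is small, and we give no lower bound on the height of the barriers or the size of the open sets of data. Three questions remain.

- *Precision.* Can the exponent $n^2$ be reached with barriers of inverse-polynomial height? The weights in Proposition 4.1 span exponentially different scales, so this seems to need another idea.
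- *Typical data.* How many components appear for random data whose signal strength is comparable to the regularization?
- *Depth.* Our lower bounds do not grow with $K$, whereas the upper bounds do. We do not know the true dependence.

## Appendix A: Proofs

In A.3–A.6, $n$ and $K$ are fixed. Small parameters are chosen in the order $\omega,t,\beta,\gamma,\varepsilon$, each sufficiently small given the previous ones. Implicit constants may depend on parameters already chosen.

### A.1 Proof of Proposition 2.1

The change $(W_j,W_{j+1})\mapsto(e^{sA}W_j,W_{j+1}e^{-sA})$ preserves $W$. The derivative of $\|\theta\|^2$ along it at $s=0$ is $2\operatorname{tr}A(W_jW_j^T-W_{j+1}^TW_{j+1})$. Hence critical points of $F$ are balanced, and so are the factorizations of $W$ of minimal norm, which exist by compactness.

If $\theta$ is balanced, induction gives $WW^T=(W_KW_K^T)^K$. So $W_KW_K^T=UD^2U^T$, which means $W_K=UDO_{K-1}^T$ with $O_{K-1}$ having orthonormal columns. Then $W_{K-1}W_{K-1}^T=O_{K-1}D^2O_{K-1}^T$, and continuing downwards gives (1).

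Conversely, (1) is balanced, has product $W$, and has squared norm $K\operatorname{tr}D^2=K\sum_i\sigma_i^{2/K}$. Finally, $O(m_j)$ acts transitively on the choices of $O_j$, and so does the connected group $SO(m_j)$ when $m_j>\operatorname{rank}W$. $\square$

### A.2 Proof of Propositions 2.3 and 3.3

We use two published bounds.

- A subset of $\mathbb R^S$ defined by equations of degree at most $d$ has at most $d(2d-1)^{S-1}$ components [11].
- A component of the zero set of a polynomial of degree $d\ge2$ on $\mathbb R^S$, if contained in a ball of radius $R$, has geodesic diameter at most $O(\sqrt S)\,R\,d(4d-5)^{S-2}$ [4].

Call the subnetwork on the first $\min(m_j,n)$ units of each hidden layer the *narrow network*. It has at most $Kn^2$ parameters.

Every $\theta\in\Omega(\lambda)$ is joined to the narrow network inside $\Omega(\lambda)$ by a path of length at most $(\pi+1)(K-1)R$. First rotate the first hidden layer so that the range of $W_1$ lies in its first $n$ coordinates. This takes length at most $\pi R$. Then shrink the other columns of $W_2$ to zero, which preserves $W$, does not increase the norm, and takes length at most $R$. Now $W_2$ has rank at most $n$, and we repeat at the next layer.

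We may assume $R>0$. The narrow level set is the projection of $\{(\theta,y):F(\theta)+ay^2=\lambda\}$, where $a$ is chosen so large that $|y|\le R$. By the two bounds, it is a union of sets $\Gamma_1,\dots,\Gamma_m$, where $m\le2^{O_K(n^2)}$ and each has geodesic diameter at most $2^{O_K(n^2)}R$.

Let $\Gamma_i'$ be the set of points joined to $\Gamma_i$ inside $\Omega(\lambda)$ by a path of length at most $5KR$. These sets cover $\Omega(\lambda)$, each lies in one component, and they are closed by the Arzelà–Ascoli theorem. So there are at most $m$ components. Moreover, two points in one component are linked by a chain of at most $m$ successively intersecting sets $\Gamma_i'$, which gives the length bound.

By (1), the orbit of any critical point contains a critical point of the narrow network. The narrow critical set has at most $2^{O_K(n^2)}$ components, and $F$ is constant on each. This bounds the number of critical values.

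If $K=2$ and $m_1\ge2n$, move the two endpoints as above to networks $\theta',\theta''$ supported on disjoint sets of $n$ units. Along $\theta'\cos\phi+\theta''\sin\phi$, both $W$ and $\|\theta\|^2$ are convex combinations of their end values, with the same weights. This path therefore stays in $\Omega(\lambda)$. The total length is at most $(2\pi+2+\pi/2)R<10R$. $\square$

### A.3 Proof of Proposition 4.1

Arrange $z_1,\dots,z_N$ row by row in a $k\times k$ matrix $z$. The first $N$ equations of (2) then read $z_{ij}^2=S_{ij}$, where
$$S_{ij}=z_{i,j+1}+2\ \ (j<k),\qquad S_{ik}=z_{i+1,1}+2\ \ (i<k),\qquad S_{kk}=v_1+2.$$

For $t>0$, $x\in\mathbb R^{k\times2k}$ and $y\in\mathbb R^{2k\times k}$, define
$$(x\star y)_{ij}=\sum_{l=1}^{2k}t^{(l-i-j)^2}x_{il}\,y_{lj}.$$
As $t\to0$, only the term $l=i+j$ survives. With $\mathbf 1$ denoting all-ones matrices, consider the system
$$x_{i,l+k}=t^{2(l-i)-1}x_{il},\qquad y_{l+k,j}=t^{2(l-j)-1}y_{lj}\qquad(1\le i,j,l\le k),\tag{4}$$
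$$x\star\mathbf 1=z,\qquad \mathbf 1\star y=z,\tag{5}$$
$$x\star y=S,\qquad |v|^2=9.\tag{6}$$

*The solution set.* Given $z$, equations (4) and (5) form a square linear system for $x$. Divide those equations in (4) that have $l\le i$ by $t^{2(l-i)-1}$. All coefficients then converge as $t\to0$, and the limiting system is
$$x_{il}=0\ \text{ unless }i<l\le i+k,\qquad x_{i,i+j}=z_{ij}.$$
This system is invertible. The same holds for $y$, with $y_{i+j,j}=z_{ij}$ in the limit.

For small $t$, then, $x$ and $y$ are linear functions of $z$. After substituting them, $(x\star y)_{ij}$ is a quadratic form in $z$ whose coefficients tend to those of $z_{ij}^2$. So (6) becomes a quadratic system in $(z,v)$ converging to (2).

The sum of the equations in (2) has positive definite quadratic part, so the solutions of the perturbed systems stay bounded. Since the Jacobian of (2) has full rank on $Z_0$, the implicit function theorem shows that the whole perturbed solution set is a circle $Z$. It converges to $Z_0$ in $C^2$, and the Jacobian has full rank on it.

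*Matrix form.* For any matrix $x$, put $\hat x_{il}=t^{-2il}x_{il}$. Let $\Delta=\operatorname{diag}(t^{i^2})$, of size $k$ or $2k$ as required. The identity $(l-i-j)^2-2ij=i^2-2il+l^2-2lj+j^2$ gives
$$\widehat{x\star y}=\Delta\,\hat x\,\Delta\,\hat y\,\Delta.\tag{7}$$
Take as unknowns six $k\times k$ matrices: the two blocks of $\hat x$, the two blocks of $\hat y$, the matrix $\hat z$, and $X_1$. Each equation takes a bounded number of matrix operations:

- The first half of (4) reads $\hat x_{i,l+k}=t^{-2i(k+1)-1}\,\hat x_{il}\,t^{2l}$. So the second block of $\hat x$ is the first block multiplied on both sides by diagonal matrices. The same holds for $\hat y$.
- By (7), each $\star$-product in (5) and (6) becomes a sum of two products of $k\times k$ matrices.
- The form of $X_1$ and the condition $|v|^2=9$ are expressed by $X_1=(e_1e_1^T+e_2e_2^T)X_1e_1e_1^T$ and $X_1^TX_1=9e_1e_1^T$.
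- We have $t^{-2ij}z_{i,j+1}=t^{2i}\hat z_{i,j+1}$ and $t^{-2ik}z_{i+1,1}=t^{2(i+1)-2ik}\hat z_{i+1,1}$. Hence $\hat S=A_1\hat zB_1+A_2\hat zB_2+A_3X_1B_3+A_4$ for constant matrices $A_i,B_i$.

Add the unknown $X_2=\psi e_2e_2^T$, which has the form $A_5\hat zB_5+A_6X_1B_6$. Then introduce an unknown for each subexpression and for its transpose. This leaves a bounded number of unknowns and of equations, each of one of the forms
$$X_l=A,\qquad X_l=X_i,\qquad X_l=X_i+X_j,\qquad X_l=X_i^T,\qquad X_l=X_i^TX_j.$$
Since the top block of $\Xi$ is $I$, each can be written as $\Xi^TQ\,\Xi=0$.

The added unknowns are polynomial functions of the original ones, $X_1$ is linearly parametrized by $v$, and $x,y$ are determined by invertible linear systems. These eliminations apply equally to the linearized equations. So $\mathcal Z$ is an embedded copy of $Z$, and the kernel of the Jacobian is one-dimensional. $\square$

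### A.4 Proof of Proposition 4.2

Let $\alpha=1/(K-1)$. For $K\ge3$, put $\tau=0$ and $d\mu(s)=(K-1)\frac{\sin\pi\alpha}{\pi}s^{-\alpha}ds$ on $(0,\infty)$. For $K=2$, put $\tau=1$ and let $\mu$ be the unit mass at $0$. In both cases we have, for $\nu>0$, the classical formulas
$$\int\frac{d\mu(s)}{s+\nu}=(K-1)\nu^{-\alpha},\qquad\int\frac{d\mu(s)}{(s+\nu)^2}=\nu^{-K/(K-1)}.\tag{8}$$
With $M_s=(sI+M)^{-1}$, define the convergent integrals
$$G=\int M_s^TM_s\,d\mu,\qquad H=\int sM_s^TM_s\,d\mu,\qquad J=\int M_s\,d\mu,$$
and set
$$B=G^{1/2},\qquad\Sigma_0=B^{-1}(H+\tau I)B^{-1},\qquad C_0=(J+\tau I)B^{-1}.$$
As $M\to I$, dominated convergence and (8) give $G\to I$ and $H\to(K-2)I$. This proves (c).

Write a singular value decomposition as $W=\sum_{i\le r'}u_iw_i^T$, with $r'=\operatorname{rank}W$, orthonormal $u_i$, and $|w_i|=\sigma_i$. Choosing the additive constant to be $\tau r$, we get
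$$f_0(W)=\sum_{i\le r'}g(u_i,w_i)+\tau(r-r'),\qquad g(u,w)=w^T\Sigma_0w-2u^TC_0w+K|w|^{2/K}+\tau.\tag{9}$$
The term $\tau(r-r')$ is nonnegative in both admissible cases.

Put $\zeta=B^{-1}w$ and $\nu=|w|^{2/K-2}$. By (8),
$$K|w|^{2/K}=\nu\,\zeta^TG\zeta+\int\frac{d\mu}{s+\nu}.$$
Completing the square gives
$$\begin{aligned}g(u,w)&=\int(s+\nu)\Big|M_s\zeta-\frac u{s+\nu}\Big|^2d\mu+\tau|\zeta-u|^2\\&=\int\frac{\big|M_s[\,s(\zeta-u)+(\nu\zeta-Mu)\,]\big|^2}{s+\nu}\,d\mu+\tau|\zeta-u|^2.\end{aligned}\tag{10}$$
In both cases this is a positive definite quadratic form in the pair $(\zeta-u,\ \nu\zeta-Mu)$, depending continuously on $\nu$. Hence $f_0\ge0$. If $f_0(W)=0$, then $w_i=Bu_i$ and every $u_i$ is an eigenvector of $M$, so $W=PB$ with $P\in\mathcal P(M)$. When $K=2$ we also have $r'=r$.

Conversely, let the $u_i$ be orthonormal with $Mu_i=\nu_iu_i$, and put $w_i=Bu_i$. Since $M_su_i=u_i/(s+\nu_i)$, the vectors $w_i$ are orthogonal, and $|w_i|^2=\nu_i^{-K/(K-1)}$ by (8). So $\sum u_iw_i^T$ is a singular value decomposition, $|w_i|^{2/K-2}=\nu_i$, and (10) vanishes. This proves (a).

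In (b), each $\nu_i=|w_i|^{2/K-2}$ lies in a compact subset of $(0,\infty)$. So (9) and (10) give $w_i=Bu_i+O(e)$ and $Mu_i-\nu_iu_i=O(e)$. Decompose $u_i$ along the eigenspaces of $M$. Every eigenvalue other than the one nearest to $\nu_i$ differs from $\nu_i$ by at least half the minimal gap between distinct eigenvalues. The corresponding components of $u_i$ are therefore $O(e)$. $\square$

### A.5 Proof of Proposition 4.3

Take the system (3), and fix an absolute constant $\rho>0$ with $18(2q+1)\rho^2\le1/4$. Rescale $X_1$ by $\rho$ and all other unknowns by $4\beta$, absorbing the factors into the $Q_i$. We keep the notation $\mathcal Z$ for the rescaled solution set. Since $|v|^2=9$ exactly,
$$\Xi^T\Xi=I+9\rho^2e_1e_1^T+O(\beta^2)\quad\text{on }\mathcal Z,\tag{11}$$
where errors are measured in $C^2(Z)$.

*Projectors.* Split $\mathbb R^n$ into coordinate blocks $E_0,\dots,E_{2q}$ of dimension $(p+1)k$ and a remainder $E_{2q+1}$, which may be trivial. Let $A$ be the symmetric block matrix with
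$$A_{0j}=I\quad(1\le j\le2q),\qquad A_{2i-1,2i}=Q_i\quad(1\le i\le q),$$
and all other blocks on or above the diagonal equal to zero. Let $\mathcal U$ be the compact set of block-diagonal orthogonal projectors $\Pi=\operatorname{diag}(\Pi_j)$ with $\Pi A\Pi=0$. Put
$$\Pi_X=\Xi(\Xi^T\Xi)^{-1}\Xi^T,\qquad\Pi(X)=\operatorname{diag}(I-\Pi_X,\Pi_X,\dots,\Pi_X,0),\qquad\Pi^\circ=\Pi(0).$$
The projector $\Pi(X)$ has rank $r$, and it lies in $\mathcal U$ exactly when $X\in\mathcal Z$.

Suppose $\Pi\in\mathcal U$ and $\|\Pi-\Pi^\circ\|_F<1$. Then its blocks have the same ranks as those of $\Pi^\circ$, and the range of $\Pi_1$ is a graph over the first $k$ coordinates, so $\Pi_1=\Pi_X$ for some $X$. The relations $\Pi_0\Pi_j=0$ force $\Pi_j=I-\Pi_0$ for $1\le j\le2q$. Hence $\Pi\in\Pi(\mathcal Z)$.

*The tilt.* The matrices $X_i(\Xi^T\Xi)^{-1}$ are submatrices of $\Pi_X$. Within the block $\Pi_1$, let $\ell$ be the matrix entry at position $(1,1)$ of $X_1(\Xi^T\Xi)^{-1}$, and let $\ell'$ be the entry at position $(2,2)$ of $X_2(\Xi^T\Xi)^{-1}$. Define
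$$h(W)=\|W-\Pi^\circ\|_F^2+\tfrac14\ell'(W).$$
Entries of a projector have absolute value at most $1$, so $h\ge3/4$ on $\mathcal U\setminus\Pi(\mathcal Z)$.

On $\Pi(\mathcal Z)$ we have $\|\Pi(X)-\Pi^\circ\|_F^2=(2q+1)\big(2k-2\operatorname{tr}(\Xi^T\Xi)^{-1}\big)$. So (11) gives
$$h=h_0+\beta\psi+O(\beta^2),\qquad\ell=\rho_0v_1+O(\beta^2),\tag{12}$$
where $h_0=18(2q+1)\rho^2/(1+9\rho^2)\le1/4$ and $\rho_0=\rho/(1+9\rho^2)$. Now fix $\beta$ small.

*The data.* For small $\gamma>0$, let
$$T=(I+\gamma A)^{1/2},\qquad M=T\operatorname{diag}\big((1+j\gamma)I_{E_j}\big)T^{-1}.$$
The eigenspaces of $M$ are the $TE_j$, and its eigenvalues are at least $1$. For $x\in E_i$ and $y\in E_j$ with $i\ne j$,
$$\langle Tx,Ty\rangle=\gamma\,x^TAy.\tag{13}$$
Let $P_\gamma(\Pi)$ be the orthogonal projector onto $T(\operatorname{range}\Pi)$. By (13), $P_\gamma$ maps $\mathcal U$ bijectively onto $\mathcal P(M)$.

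Take the data of Proposition 4.2, and set $\mathcal N=\{P_\gamma(\Pi(X))B:X\in\mathcal Z\}$. The map $\Pi\mapsto P_\gamma(\Pi)B$ embeds the compact manifold of projectors of each rank, and tends to the inclusion in $C^2$ as $\gamma\to0$. For small $\gamma$, the data are therefore $\delta$-white, and (a), (c) and (d) follow from Proposition 4.2 and (12).

*Quadratic growth.* Let $W\in\mathcal M_r$ be near $\mathcal N$, and put $e=\sqrt{f_0(W)}$. By Proposition 4.2(b), there are vectors $\tilde u_i=u_i+O(e)$, each lying in some $TE_j$. Let $\Pi$ be the projector onto the span of the $T^{-1}\tilde u_i$, which is block diagonal. The $\tilde u_i$ are orthonormal up to $O(e)$, so by (13) and Proposition 4.2(b),
$$\Pi A\Pi=O(e),\qquad W=P_\gamma(\Pi)B+O(e).$$

In particular, $\Pi$ is near $\Pi(\mathcal Z)$. Its blocks thus have the ranks of those of $\Pi^\circ$, and $\Pi_1=\Pi_X$ with $X$ near $\mathcal Z$. For $1\le j\le2q$, the projectors $\Pi_j$ and $I-\Pi_0$ have equal rank and $\Pi_0\Pi_j=O(e)$, so they differ by $O(e)$. Hence $\Pi=\Pi(X)+O(e)$, and therefore $\Xi^TQ_i\,\Xi=O(e)$ for all $i$.

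The Jacobian of (3) is injective on the normal spaces of the compact curve $\mathcal Z$, so $\operatorname{dist}(X,\mathcal Z)=O(e)$. It follows that $\operatorname{dist}(W,\mathcal N)=O(e)$, which is (b). $\square$

### A.6 Proof of Theorems 2.2 and 3.1

Apply Proposition 4.3 with $\delta/2$, and let $F_0$ be the loss whose reduced loss is $f_0$. Put
$$F=F_0+\varepsilon h(W),\qquad f=f_0+\varepsilon h.$$
This is the loss for data with $\Sigma=\Sigma_0+\varepsilon I$. For a number $\eta\le1/2$ specified below, let $\lambda=\varepsilon\eta$ and $\mathcal N_\eta=\mathcal N\cap\{h\le\eta\}$.

*Location of the level set.* By Proposition 2.1, the image of $\Omega(\lambda)$ under $\theta\mapsto W$ is $\{f\le\lambda\}$. This set is the same for all admissible widths, and it contains $\mathcal N_\eta$. On it we have $h\le\eta$ and $f_0\le\varepsilon(\eta-\min h)$. Since $\{h\le\eta\}$ is compact, Proposition 4.3(a) shows that
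$$\{f\le\lambda\}\ \text{lies in any prescribed neighborhood of }\mathcal N_\eta\text{ once }\varepsilon\text{ is small.}\tag{14}$$
On $\Omega(\lambda)$ we also have $\|\theta\|^2-K\sum_i\sigma_i^{2/K}=F_0-f_0\le\varepsilon(\eta-\min h)$. Hence $\|\theta\|^2\le Kr+o(1)\le Kn$, which is Theorem 3.1(c).

*Many components.* Take $\psi=v_1+\omega z_1$ and $\eta=h_0$. By Section 4.1 and Proposition 4.3(c), $\mathcal N_\eta$ consists of $2^N$ disjoint compact arcs, and $h$ has distinct minima on $2^{N-1}$ of them.

By (14), $\Omega(\lambda)$ splits into $2^N$ nonempty compact parts with disjoint images, one near each arc. A minimizer of $F$ on one part is a local minimizer of $F$. Its value is at most $\varepsilon$ times the minimum of $h$ on the arc, since $f_0=0$ there. By $f_0\ge0$ and (14), it is at least that quantity minus $o(\varepsilon)$. We thus obtain $2^{N-1}$ distinct values. Since $N=\Omega(n^2)$, both claims of Theorem 2.2 hold for these data.

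*A single critical orbit.* From now on take $\psi=z_1$ and $\eta=h_0+\beta$. Then $h|_{\mathcal N}$ has exactly two critical points, a nondegenerate minimum and a nondegenerate maximum, and $\min_{\mathcal N}h<\eta<\max_{\mathcal N}h$.

Let $\theta\in\Omega(\lambda)$ be a critical point of $F$. It is balanced, and by (14) the matrix $W$ has $r$ singular values bounded below, while the others are $o(1)$.

We claim that the others vanish. This is automatic for $K=2$. For $K\ge3$, suppose one of them is $\sigma>0$. Take $D$ diagonal in (1) and vary $\sigma$ alone, keeping the singular vectors and the $O_j$ fixed. The derivative of $F$ is at least $2\sigma^{2/K-1}-2\|C\|$, which is positive for small $\sigma$. This contradicts criticality.

So $W\in\mathcal M_r$. Choosing $U$ smoothly in (1) gives a smooth local section of $\theta\mapsto W$ over $\mathcal M_r$, passing through $\theta$, on which $F=f$. Hence $W$ is a critical point of $f|_{\mathcal M_r}$.

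Take tubular coordinates $(x,y)$ around $\mathcal N$ in $\mathcal M_r$, with $x\in\mathcal N$ and $y$ normal. By Proposition 4.3(b), the Hessian of $f_0$ in $y$ is positive definite along $\mathcal N$. So, on a fixed thin tube and for small $\varepsilon$, the function $f$ is strictly convex in $y$. By the implicit function theorem, it has a unique critical point $y_\varepsilon(x)$ in each fiber, smooth in $(x,\varepsilon)$ and with $y_0=0$.

The critical points of $f$ in the tube therefore correspond to those of
$$x\mapsto\varepsilon^{-1}f\big(x,y_\varepsilon(x)\big).$$
This function extends smoothly to $\varepsilon=0$, where it equals $h|_{\mathcal N}$, because $f_0(x,y_\varepsilon(x))=O(\varepsilon^2)$. For small $\varepsilon$ it has exactly two critical points, and only the one near the minimum of $h$ has value at most $\eta$.

All critical points in $\Omega(\lambda)$ are thus balanced factorizations of one matrix, and they form one orbit. Since $\Omega(\lambda)$ contains the global minimizers, this proves Theorem 3.1(a).

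Each component of $\Omega(\lambda')$, for $\lambda'\le\lambda$, contains a local minimizer and hence meets this orbit. For $K\ge3$ the orbit is connected, since $m_j\ge n>r$. This proves (b).

*Length.* Let $\theta^A$ be a balanced factorization of the point of $\mathcal N\cong Z_0$ with $z_1=0$ and $v_2>0$. It belongs to $\Omega(\lambda)$. Consider a path in $\Omega(\lambda)$ from $\theta^A$ to a global minimizer. By (14), its image under $\theta\mapsto W$ projects continuously to $\mathcal N$ by the nearest-point map, with displacement $o(1)$.

The projected path avoids the maximum of $h$ and ends near the point $z_1=-z_*$. It must therefore traverse the arc $\{-2\le z_1\le0,\ v_2>0\}$, and it visits in order $2^{N-1}+1$ points at which $v_1$ alternates between $2$ and $-2$. By Proposition 4.3(d), the entry $\ell(W)$ changes by at least $3\rho_0$ between consecutive visits.

On the ball $\|\theta\|\le\sqrt{Kn}$, the map $\theta\mapsto W$ is Lipschitz with constant $K(Kn)^{(K-1)/2}$. The path thus has length at least
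$$\frac{3\rho_0\,2^{N-1}}{K(Kn)^{(K-1)/2}}\ \ge\ 2^{cn^2}\sqrt{Kn}$$
for an absolute $c>0$ and all $n\ge n_0(K)$. This proves (d).

*Openness.* Replace $h$ by $h+\operatorname{tr}(W\Sigma'W^T)-2\operatorname{tr}(WC'^T)$, with $(\Sigma',C')$ in a sufficiently small closed ball and $\Sigma'$ symmetric. The arguments above use only that $h$ is coercive, that it exceeds $1/2$ on the compact set of other zeros of $f_0$, and that it satisfies Proposition 4.3(c). These properties hold uniformly on the ball, as do the bounds on the derivatives of $h$ in the tube. One value of $\varepsilon$ therefore serves for the whole ball. The resulting data contain an open set, and they are $\delta$-white when $\varepsilon$ is small. $\square$
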